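\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sm}{\setminus}

\title{Learning Restricted Boltzmann Machines\\ without Large Bicliques: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Restricted Boltzmann Machine (RBM) is an Ising model on a bipartite graph in which only one side is observed. Learning an RBM with $n$ observed variables and latent degree $d$ is believed to require time $n^{\Omega(d)}$, and Bresler and Buhai asked when one can do substantially better. We show that, at bounded width, the answer is governed by one parameter of the graph: the largest $t$ such that $t$ observed variables have $t$ latent neighbors in common. At high temperature we learn every RBM in time $(n/\epsilon)^{\poly(t)}$, both in prediction error and in total variation. This needs no assumption on the degrees, the signs, the minimum weight, or the number of latent variables. At every fixed temperature we reach prediction error $\epsilon$ in time $n^{\poly(t)\log d}\epsilon^{-\poly(t)}$. Conversely, every monotone class of graphs that contains $K_{t,t}$ has statistical query complexity $n^{\Omega(\sqrt t)}$, even at arbitrarily high temperature. This gives a dichotomy at high temperature: a monotone class of architectures is learnable in polynomial time if it excludes some biclique, and otherwise it is as hard as sparse parity with noise.
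\end{abstract}

\section{Introduction}

\subsection{Background}

Graphical models with latent variables can be much harder to learn than fully observed ones, because summing out a latent variable couples all of its neighbors at once. The basic example is the \textit{Restricted Boltzmann Machine} (RBM), which has a layer of $n$ observed variables, a layer of latent variables, and pairwise interactions between the layers. Its parameters are not identifiable in general, so the goal is to learn the law of the observed layer.

If the latent variables have degree at most $d$, this law is a Markov Random Field (MRF) of order $d$. It can then be learned in time $\tilde O(n^d)$, suppressing factors independent of $n$ \cite{HKM,KM}. Bresler, Koehler, and Moitra \cite{BKM} showed that the contributions of different latent variables can cancel so thoroughly that only a noisy parity on $d$ bits remains. Hence time $n^{\Omega(d)}$ is probably necessary in the worst case.

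Three ways around this barrier are closest to our work. The first restricts the \emph{signs}. Sparse ferromagnetic RBMs can be learned in nearly quadratic time \cite{BKM,Goel}, and Goel \cite{Goel} asked for the most expressive class of RBMs that can be learned efficiently.

The second restricts the \emph{accuracy}. Goel, Klivans, and Koehler \cite{GKK} predict each observed variable from the others, to error $\epsilon$, in time $n^{O(\log(1/\epsilon))}$ when the weights at each variable have bounded $\ell_1$ norm (bounded \emph{width}). They also give a nearly matching conditional lower bound. At the inverse polynomial accuracy needed for learning in total variation, this running time is quasi-polynomial.

The third restricts the \emph{graph}. Bresler and Buhai \cite{BB} asked in which settings the bound $\tilde O(n^d)$ can be substantially improved. They obtained time $\tilde O(n^{2^s+1})$ when at most $s$ latent variables touch the MRF neighborhood of any observed variable. For prediction, their sample complexity is exponential in $1/\epsilon$.

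Small $d$ and small $s$ are unrelated conditions, and both fail for many very sparse graphs, including some trees. This leads to a classification problem:
\[
\text{\emph{Which graphs make an RBM easy to learn, whatever the signs and relative sizes of its weights?}}
\]

\subsection{Contributions}

The \textit{biclique number} $t$ of an RBM is the largest integer such that its graph contains $K_{t,t}$. It is at most the maximum degree on either side, and it is often far smaller. Planar graphs have $t\le2$. The incidence graph of a projective plane has $t=1$, although all its degrees are about $\sqrt n$. A random $n\times n$ bipartite graph with edge probability $n^{-c}$ has $t\le 2/c$ with high probability.

Our first contribution is an algorithm whose running time is controlled by $t$ (Theorem \ref{thm:alg} and Corollary \ref{cor:tasks}). It is not given the graph. For fixed width, it has the following guarantees.
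\begin{itemize}
\item If the width is less than $1$ (Dobrushin's high-temperature condition), it reaches prediction error $\epsilon$ in time $(n/\epsilon)^{\poly(t)}$. For fixed $t$ it uses $\poly(1/\epsilon)\log n$ samples. It also learns the distribution in total variation in time $(n/\epsilon)^{\poly(t)}$.
\item At any width, it reaches prediction error $\epsilon$ in time $n^{\poly(t)\log d}\epsilon^{-\poly(t)}$, and it recovers the MRF with the same exponent of $n$. For bounded $t$, this exponent is exponentially smaller than $d$.
\item In the setting of \cite{BB}, with $s$ measured on two-hop neighborhoods, it takes time $(n/\epsilon)^{\poly(s)}$ at any width and for any $d$. The exponent depends on the width, whereas that of \cite{BB} does not.
\end{itemize}

Our second contribution is a converse for each individual class of graphs (Theorem \ref{thm:lower}). A noisy parity on $r$ bits is exactly an RBM with $r(r-1)$ latent variables and arbitrarily small width. So every monotone class containing $K_{t,t}$ contains noisy parities on $\lfloor\sqrt t\rfloor$ bits.

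Together, these results answer the question above (Theorem \ref{thm:dichotomy}). At high temperature, a monotone class is learnable in polynomial time exactly when its biclique number is bounded. At any fixed temperature, the exponent of $n$ can be lowered from $d$ to $d^{o(1)}$ exactly when $t=d^{o(1)}$. Both equivalences are unconditional for statistical query algorithms, of which ours is one.

We leave two questions open. The exponent at high temperature is located only between $\sqrt t$ and $t^6$. We also do not know whether the factor $\log d$ is needed at low temperature. The algorithm is improper, and we have not tried to reduce its constants, which are large.

\subsection{Overview of structural result}

Let $f$ be the log-density of the observed variables. The \emph{influence} $\Inf(Q)$ of a set $Q$ is the mean absolute value of the discrete derivative of $f$ in all the variables of $Q$. Let $J_{i,j}$ be the weight between observed variable $i$ and latent variable $j$.

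\begin{theorem}[Informal version of Theorem \ref{thm:struct}]
Among any $\poly(t)$ neighbors of a latent variable $j$, there are a set $B$ and a variable $i$ such that
\[
\Inf(B\cup i)\ge c\prod_{l\in B\cup i}|J_{l,j}|
\qquad\text{and}\qquad
\Inf(B\cup i)\ge c\,|J_{i,j}|\sum_{l\notin B}\Inf(B\cup l),
\]
where $c>0$ depends only on $t$ and the width.
\end{theorem}

Like the structural result of \cite{BB}, this limits how much cancellation can occur. That result counts configurations of the nearby latent variables, whose number is unbounded here. We argue differently. Since there is no large biclique, we can find many disjoint blocks whose derivatives involve only $t$ latent variables in total. Each of these contributes a term $\log\cosh$ to $f$ with coefficient exactly $+1$. High derivatives of $f$ are therefore close to \emph{unweighted power sums} over the complex zeros of $\cosh$, and such sums cannot all be small.

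The first inequality lets the algorithm improve its own accuracy. A predictor with error $\delta$ reveals influences up to error $O(\delta)$, so it carries information about all weights above a small power of $\delta$. The remaining weights are handled by a Taylor expansion of constant order. The second inequality turns this information into a short list of monomials: if we grow a random set by adding variables in proportion to their influence, each monomial that we need appears with probability at least an inverse polynomial times its coefficient. Regression on the sampled monomials then halves the error.

\section{Preliminaries and notation}
\label{sec:prelim}

Logarithms are natural, $n\ge2$, and $\chi_T(x)=\prod_{i\in T}x_i$. We write $B\cup i$ and $B\sm i$ for adding and removing one element. The \emph{coefficient norm} of a polynomial is the sum of the absolute values of its coefficients. Running times count operations on real numbers.

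\begin{definition}
An RBM with weights $J\in\mathbb R^{n\times m}$ and fields $h\in\mathbb R^n$, $g\in\mathbb R^m$ is the law of $(X,Y)\in\{-1,1\}^n\times\{-1,1\}^m$ proportional to $\exp(x^TJy+h\cdot x+g\cdot y)$. Only $X$ is observed. The RBM has \textnormal{width} at most $\beta^*$ if $|h_i|+\sum_j|J_{i,j}|\le\beta^*$ for all $i$ and $|g_j|+\sum_i|J_{i,j}|\le\beta^*$ for all $j$.
\end{definition}

The graph of the RBM joins $i$ to $j$ when $J_{i,j}\ne0$. Let $\partial j$ be the set of neighbors of latent variable $j$, and let $d\ge2$ bound all $|\partial j|$. Let $\Gamma(Q)$ be the set of latent variables adjacent to every member of $Q$. We fix an integer $\beta\ge\max(1,\beta^*)$ and an integer upper bound $t\ge1$ on the biclique number. Thus $|\Gamma(Q)|\le t$ whenever $|Q|>t$. Put
\[
J_{Q,j}=\prod_{i\in Q}J_{i,j},\qquad w_{i,j}=|J_{i,j}|/\beta,\qquad w_{Q,j}=\prod_{i\in Q}w_{i,j}.
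\]
A set $S$ is \emph{$\eta$-heavy for $j$} if $w_{i,j}\ge\eta$ for all $i\in S$.

Summing out $Y$ gives $\P(X=x)\propto e^{f(x)}$, where
\[
f(x)=h\cdot x+\sum_j\rho(g_j+J_j\cdot x),\qquad \rho(z)=\log(2\cosh z),
\]
and $J_j$ is the $j$-th column of $J$. Let $D_i\phi=\frac12(\phi|_{x_i=1}-\phi|_{x_i=-1})$ and $D_Q=\prod_{i\in Q}D_i$. The \emph{local field} at $u$ and the \emph{influence} of $Q$ are
\[
F_u=D_uf,\qquad \Inf(Q)=\E|D_Qf(X)|.
\]
We have $|F_u|\le\beta$ and $\E[X_u\mid X_{[n]\sm u}]=\tanh F_u(X)$. Write $\|\phi\|=(\E\phi(X)^2)^{1/2}$. Functions $\hat F_u$ of $x_{[n]\sm u}$ have \emph{prediction error} $\epsilon$ if $\|\hat F_u-F_u\|\le\epsilon$ for every $u$. This also bounds the error in the conditional probabilities, which is the criterion of \cite{BB}.

We use four elementary facts. Flipping one coordinate changes the probability of $x$ by a factor of at most $e^{2\beta}$, so
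\begin{equation}\label{eq:flip}
\E|D_Q\phi(X)|\le e^{2\beta|Q|}\,\E|\phi(X)|.
\end{equation}
By the fundamental theorem of calculus, with $\theta$ uniform on $[-1,1]^Q$,
\begin{equation}\label{eq:deriv}
D_Q\,\rho(g_j+J_j\cdot x)=J_{Q,j}\;\E_\theta\,\rho^{(|Q|)}\Big(g_j+\sum_{i\notin Q}J_{i,j}x_i+\sum_{i\in Q}J_{i,j}\theta_i\Big).
\end{equation}
Let $\pi_\nu=\sqrt{-1}\,\pi(\nu+\frac12)$, for $\nu\in\mathbb Z$, be the zeros of $\cosh$. The partial fraction expansion of $\rho'=\tanh$ gives
\begin{equation}\label{eq:poles}
\rho^{(q)}(z)=-(q-1)!\sum_\nu(\pi_\nu-z)^{-q}\quad(q\ge2),\qquad
\sum_\nu|\pi_\nu-z|^{-2}=\frac{\tanh z}{z}\le1\quad(z\in\mathbb R).
\end{equation}
In particular $|\rho^{(q)}|\le(q-1)!$ on $\mathbb R$. Together with \eqref{eq:deriv}, this gives for nonempty $B$
\begin{equation}\label{eq:V}
\sum_{i\notin B}\Inf(B\cup i)\le V(B),\qquad\text{where } V(B):=\beta\,|B|!\sum_j|J_{B,j}|.
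\end{equation}

The temperature enters our analysis through the following condition.

\begin{definition}
For $\kappa\ge1$, an RBM is \textnormal{$\kappa$-concentrated} if $\E e^{v\cdot(X-\E X)}\le e^{\kappa\|v\|_2^2/2}$ for every latent variable $j$ and every $v\in\mathbb R^n$ supported on $\partial j$.
\end{definition}

\begin{lemma}\label{lem:kappa}
One may take $\kappa=d$. If $\beta^*<1$, one may take $\kappa=1/(1-\beta^*)$. If each set $\partial j$ is adjacent to at most $\bar s$ latent variables, one may take $\kappa=1+\beta^2\bar s$.
\end{lemma}

The standard proof is in Appendix \ref{app:cor}. In the last case the biclique number is at most $\bar s$. Moreover $\bar s\le2s$, for the parameter $s$ of \cite{BB}, whenever MRF neighborhoods equal two-hop neighborhoods and no latent variable has degree one.

A \emph{statistical query} (SQ) algorithm \cite{Kearns} accesses the distribution only by asking for $\E\phi(X)$, for functions $|\phi|\le1$, up to an adversarial error $\tau\le1$. Its \emph{cost} is the number of queries divided by $\tau^2$.

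\section{Learning Restricted Boltzmann Machines without large bicliques}
\label{sec:alg}

The algorithm is given $t$, $\beta$, $\kappa$, a target error $\epsilon$, and a failure probability $\omega$. Define the constants
\[
L=16\beta t,\quad k=4tL,\quad N=10t^2L^4,\quad \lambda=N^{-2k},\quad p=20k,\quad
\delta_0=(2e^{2\beta}N^2\kappa^2)^{-2k}.
\]
The algorithm works in rounds. A round with accuracy $\delta\le\delta_0$ uses
\[
\eta=\delta^{1/(2k)},\qquad R=\lceil9\beta\log(1/\delta)\rceil,\qquad \Lambda=4^R+1,\qquad \Xi=n^{N+p}\lambda^{-3R}.
\]
To \emph{regress} on a list $\mathcal T$ of sets means the following. For each $u$, run logistic regression of $X_u$ on the monomials $\chi_T$ with $T\in\mathcal T\cup\{\emptyset\}$ and $u\notin T$, with coefficient norm at most $\Lambda$. Then clip the resulting polynomial to $[-\beta,\beta]$ to obtain $\hat F_u$. Lemma \ref{lem:regress} gives the details. The algorithm is:
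\begin{enumerate}
\item Set $\delta:=\delta_0$ and regress on all sets of size less than $R+p$.
\item If $\delta\le\epsilon$, return $(\hat F_u)_{u\in[n]}$. Otherwise set $\delta:=\delta/2$.
\item For each $Q$ with $2\le|Q|\le k$, pick $u\in Q$ and estimate $\E|D_{Q\sm u}\hat F_u(X)|$ to within $\delta$. Subtract $3e^{2\beta k}\delta$, and let $\tilde I(Q)$ be the positive part of the result.
\item Draw $\lceil\Xi^3(n+\log(1/\omega))\rceil$ independent sets from the distribution $\mu$ below. Regress on them and go to Step 2.
\end{enumerate}

To define $\mu$, we grow random sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$. Each of the first $N$ steps adds a uniformly random variable. Each later step picks a uniform $l\in[k-1]$ and a uniform $l$-element subset $B$ of the current set, and adds a variable $i\notin B$ drawn with probability
\[
P_B(i)=\tilde I(B\cup i)\Big/\sum_{i'\notin B}\tilde I(B\cup i').
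\]
If one of these choices is undefined, or if the variable is already present, the step changes nothing. Then $\mu$ is the law of $S_a\cup U$. Here $a$ is uniform in $\{0,\dots,R\}$, $b$ is uniform in $\{0,\dots,p-1\}$, and $U$ consists of $b$ uniform draws from $[n]$, all independent.

The analysis of $\mu$ rests on our structural result, whose proof is outlined in Section \ref{sec:struct}.

\begin{theorem}\label{thm:struct}
Let $j$ be a latent variable and let $A\subseteq\partial j$ have size $N$. Then there are $B\subset A$ with $1\le|B|<k$ and $i\in A\sm B$ such that
\begin{equation}\label{eq:good}
\Inf(B\cup i)\ge\lambda\,w_{i,j}\,V(B).
\end{equation}
\end{theorem}

Theorem \ref{thm:struct} holds at every temperature. It implies that the growth process finds heavy sets of any size. The factor $a!$ below is important, because the same factor appears in the coefficients of the local fields.

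\begin{theorem}\label{thm:growth}
Suppose that $\tilde I\ge0$ and that
\begin{equation}\label{eq:adequate}
\Inf(Q)-\lambda\eta^k/2\le\tilde I(Q)\le\Inf(Q)\qquad\text{whenever } 2\le|Q|\le k.
\end{equation}
If $S$ is $\eta$-heavy for $j$ and $|S|=a$, then $\P(S_a=S)\ge n^{-N}\lambda^{2a}\,a!\,w_{S,j}$.
\end{theorem}

\begin{proof}
For $a\le N$ the probability is $a!\,n^{-a}$, which suffices. Let $a>N$ and use induction.

Call a pair $(B,i)$ inside $S$, with $1\le|B|<k$ and $i\notin B$, \emph{good} if it satisfies \eqref{eq:good}. Since $V(B)\ge w_{B,j}$, a good pair has $\Inf(B\cup i)\ge\lambda\eta^k$. So \eqref{eq:adequate} gives $\tilde I(B\cup i)\ge\Inf(B\cup i)/2$. By \eqref{eq:V} and \eqref{eq:adequate}, the denominator of $P_B$ is at most $V(B)$. Hence $P_B(i)\ge\lambda w_{i,j}/2$ for every good pair.

Let $\gamma_l$ be the fraction of good pairs among those with $|B|=l$. A uniform $N$-element subset of $S$ contains at most $N^k\sum_l\gamma_l$ good pairs in expectation, and it always contains one by Theorem \ref{thm:struct}. Therefore $\sum_l\gamma_l\ge N^{-k}$. Summing over the last variable added,
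\begin{align*}
\P(S_a=S)
&\ge\sum_{i\in S}\P(S_{a-1}=S\sm i)\cdot\frac{\lambda w_{i,j}}{2k}\sum_{l=1}^{k-1}\P_{B\subseteq S\sm i,\,|B|=l}\big((B,i)\text{ is good}\big)\\
&\ge n^{-N}\lambda^{2a-2}(a-1)!\,w_{S,j}\cdot\frac{\lambda}{2k}\cdot a\sum_l\gamma_l.
\end{align*}
The claim follows because $N^{-k}/(2k)\ge\lambda$.
\end{proof}

We can now state the guarantee of the algorithm, which is proved in Appendix \ref{app:alg}.

\begin{theorem}\label{thm:alg}
Consider a $\kappa$-concentrated RBM with width at most $\beta$ and biclique number at most $t$. Let $\epsilon,\omega\in(0,1)$ and $\bar\epsilon=\min(\epsilon,\delta_0)$. Given $\bar\epsilon^{\,-O(\beta)}\log(n/\omega)$ samples, the algorithm achieves prediction error $\epsilon$ with probability at least $1-\omega$. Its running time is
\[
n^{O(\beta^4t^6+\beta^2t^2\log\kappa)}\cdot\bar\epsilon^{\,-O(\beta^2t^2\log(2\beta t))}\cdot\log^2(2/\omega).
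\]
It can be run as an SQ algorithm whose cost obeys the same bound. All implied constants are absolute.
\end{theorem}

Since the exponent of $n$ does not depend on $\epsilon$, we can ask for very small errors. This yields the other two standard guarantees, as shown in Appendix \ref{app:cor}. Recall that $u$ and $v$ are adjacent in the MRF if some nonzero Fourier coefficient of $f$ involves both.

\begin{corollary}\label{cor:tasks}
\textnormal{(a)} Suppose that all nonzero Fourier coefficients of $f$ have absolute value at least $\alpha\in(0,1)$. Then the MRF graph can be recovered within the bounds of Theorem \ref{thm:alg} for $\epsilon=\alpha e^{-2\beta d}$.

\textnormal{(b)} Fix $\beta^*<1$. In time $(n/(\epsilon\omega))^{\poly(t)}$ one can construct a sampler whose output law is, with probability at least $1-\omega$, within total variation distance $\epsilon$ of the law of $X$. The sampler runs within the same time bound.
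\end{corollary}

\section{Proof sketch of structural result}
\label{sec:struct}

This section states the four lemmas behind Theorem \ref{thm:struct}; Appendix \ref{app:struct} proves them. Fix a latent variable $j_0$, a set $A\subseteq\partial j_0$ of size $N$, and a point $x\in\{-1,1\}^n$.

By \eqref{eq:deriv}, only latent variables in $\Gamma(Q)$ contribute to $D_Qf$. The first lemma uses this to remove all but $t$ of them from consideration. It is the only place where the graph is used.

\begin{lemma}\label{lem:isolate}
There are a set $K\ni j_0$ of at most $t$ latent variables and a partition of $A$ into sets $I$ of size $2t$, each with $\Gamma(I)\subseteq K$.
\end{lemma}

For $j\in K$, let $z_j=g_j+J_j\cdot x$. Let $r_j=|\pi_0-z_j|\le2\beta$ be the distance from $z_j$ to the nearest zero of $\cosh$. For $E\subseteq A$, define
\[
W_j(E)=J_{E,j}\,r_j^{-|E|},\qquad W(E)=\max_{j\in K}|W_j(E)|.
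\]
Then $W(E)>0$, because $j_0\in K$. We say that $j$ \emph{dominates} $E$ if it attains the maximum. For disjoint sets we have $W(E\cup E')\le W(E)W(E')$, with equality if one latent variable dominates both.

The weights on $A$ may have very different magnitudes. The next lemma extracts many blocks that behave alike.

\begin{lemma}\label{lem:blocks}
There are $j^*\in K$, an integer $q$ with $2t<q\le4t$, and $2L^3$ disjoint blocks $E\subseteq A$ of size $q$, each with a marked element $i\in E$, such that:
\begin{enumerate}
\item[\textnormal{(a)}] $\Gamma(E\sm i)\subseteq K$;
\item[\textnormal{(b)}] $j^*$ dominates $E$;
\item[\textnormal{(c)}] $W(E)\ge|W_{j_0}(\{i\})|\,W(E\sm i)$;
\item[\textnormal{(d)}] $\sum_{l\in E}|J_{l,j}|\le1/(32tL^3)$ for every $j\in K$.
\end{enumerate}
\end{lemma}

After normalization, the average of $D_Qf(x)$ over unions $Q$ of $\ell$ blocks is close to an $\ell$-th power sum. We bound it using a form of the power sum inequality of Lagarias, Montgomery, and Odlyzko \cite{LMO}.

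\begin{lemma}\label{lem:power}
Let $(\zeta_a)$ be a countable family of complex numbers with $\max_a|\zeta_a|=1$ and $\sum_a|\zeta_a|\le L/4$. Then $|\sum_a\zeta_a^\ell|\ge1/2$ for some $\ell\in[L]$.
\end{lemma}

This yields a pointwise form of the structural result.

\begin{lemma}\label{lem:point}
There are $B\subset A$ with $1\le|B|<k$ and $i\in A\sm B$ such that $|D_{B\cup i}f(x)|\ge N^{-k}\,w_{i,j_0}V(B)$.
\end{lemma}

The pair $(B,i)$ may depend on $x$, but there are at most $N^k$ pairs. So one pair works with probability at least $N^{-k}$ over $X$. It satisfies \eqref{eq:good}, which proves Theorem \ref{thm:struct}.

\section{Large bicliques make learning hard}
\label{sec:lower}

Call a class $\mathcal G$ of RBM graphs \emph{monotone} if it is closed under relabeling within each layer, taking subgraphs, and adding isolated observed variables. Let $t(\mathcal G)$ be the supremum of the biclique numbers of its members.

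To prove hardness for such a class, we must fit an exact noisy parity of small width inside a biclique of polynomial size. The exact construction of \cite{BKM} uses exponentially many latent variables. Martens et al.\ \cite{MCPZ} use quadratically many, but their construction is approximate and has large weights. The following lemma is an RBM analogue of the moment matching construction of Chen and Moitra \cite{CM} for mixtures of product distributions.

\begin{lemma}\label{lem:parity}
Let $r\ge1$ and $\beta^*>0$. For all sufficiently small $a>0$, there is an RBM with $r$ observed variables, $r(r-1)$ latent variables, and width at most $\beta^*$ such that $\P(X=x)\propto\exp(a\,x_1\cdots x_r)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\mathcal G$ be monotone, let $\beta^*>0$, and let $r\ge1$ be an integer with $r^2\le t(\mathcal G)$. The following hold for RBMs of width at most $\beta^*$ with graph in $\mathcal G$.

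\textnormal{(a)} For some $\epsilon=\epsilon(r,\beta^*)>0$, every SQ algorithm that achieves prediction error $\epsilon$, or total variation error $\epsilon$, with probability $2/3$ has cost at least $\frac23\binom nr-1$.

\textnormal{(b)} Suppose that every fixed prediction error can be achieved in time $O(n^c)$, by predictors that can be evaluated in that time. Then parities of size $r-1$, with uniform inputs and any fixed noise rate below $1/2$, can be learned in time $\tilde O(n^{c+1})$.
\end{theorem}

Both results are proved in Appendix \ref{app:lower}. To combine them with the algorithm, define the \emph{exponent} $e(\mathcal G,\beta^*)$. It is the infimum of those $c$ such that every fixed prediction error can be achieved, with probability $2/3$, at SQ cost $O(n^c)$ on all RBMs of width at most $\beta^*$ with graph in $\mathcal G$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
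Let $\mathcal G$ be monotone with $t=t(\mathcal G)\ge1$, and let $\beta^*>0$. The implied constants below depend only on $\beta^*$.
\begin{enumerate}
\item[\textnormal{(a)}] If $t<\infty$ and $\beta^*<1$, the class is learnable in time $\poly(n/\epsilon)$, in prediction error and in total variation, and
\[\lfloor\sqrt t\rfloor\le e(\mathcal G,\beta^*)\le O(t^6).\]
\item[\textnormal{(b)}] If $t=\infty$, then no SQ algorithm solves either task at cost $\phi(\epsilon)n^c$, for any function $\phi$ and constant $c$. Any prediction algorithm with such a running time would learn noisy parities of every constant size in time $\tilde O(n^{c+1})$.
\item[\textnormal{(c)}] If the graphs in $\mathcal G$ have latent degree at most $d$, then at every width
\[\lfloor\sqrt t\rfloor\le e(\mathcal G,\beta^*)\le O(t^6+t^2\log d).\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:alg}, Lemma \ref{lem:kappa}, and Corollary \ref{cor:tasks}(b). The lower bounds follow from Theorem \ref{thm:lower}, with $r=\lfloor\sqrt t\rfloor$ when $t$ is finite and with arbitrarily large $r$ otherwise.
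\end{proof}

\begin{thebibliography}{99}
\bibitem{Stair} E. Abbe, E. Boix-Adser\`a, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In \emph{NeurIPS}, 2021.
\bibitem{Blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{BB} G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. In \emph{NeurIPS}, 2020. arXiv:2006.04166.
\bibitem{BKM} G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.
\bibitem{BD} R. Bubley and M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In \emph{FOCS}, 1997.
\bibitem{CM} S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In \emph{STOC}, 2019. arXiv:1803.06521.
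\bibitem{FGV} V. Feldman, C. Guzm\'an, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.
\bibitem{Goel} S. Goel. Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595, 2019.
\bibitem{GKK} S. Goel, A. Klivans, and F. Koehler. From Boltzmann machines to neural networks and back again. In \emph{NeurIPS}, 2020. arXiv:2007.12815.
\bibitem{HKM} L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In \emph{NeurIPS}, 2017.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006, 1998.
\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.
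\bibitem{KLV} F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
\bibitem{LMO} J. C. Lagarias, H. L. Montgomery, and A. M. Odlyzko. A bound for the least prime ideal in the Chebotarev density theorem. \emph{Inventiones Mathematicae}, 54:271--296, 1979.
\bibitem{MCPZ} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. In \emph{NeurIPS}, 2013.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{WSD} S. Wu, S. Sanghavi, and A. G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In \emph{NeurIPS}, 2019.
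\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:struct}}
\label{app:struct}

\subsection{Proof of Lemma \ref{lem:isolate}}

We remove sets from $A$ one at a time. Let $A'$ be the nonempty set that remains, whose size is a multiple of $2t$. Start with any $I\subseteq A'$ of size $t+1$. Then $|\Gamma(I)|\le t$ and $j_0\in\Gamma(A')\subseteq\Gamma(I)$. For each of the at most $t-1$ members of $\Gamma(I)\sm\Gamma(A')$, add to $I$ an element of $A'$ not adjacent to it. Pad $I$ to size $2t$ inside $A'$. Now $\Gamma(I)=\Gamma(A')$. Remove $I$ and repeat.

As $A'$ shrinks, $\Gamma(A')$ can only grow. So we may take $K=\Gamma(I)$ for the last set $I$ removed. \qed

\subsection{Proof of Lemma \ref{lem:blocks}}

Lemma \ref{lem:isolate} gives $5tL^4$ sets $I$. Discard those with $\sum_{j\in K}\sum_{l\in I}|J_{l,j}|>1/(64tL^3)$. The total weight at $K$ is at most $t\beta$, so we discard at most $64\beta t^2L^3=4tL^4$ sets. Assign a dominating latent variable to each remaining set, and pair up sets with the same assignment. At most $t$ sets stay unpaired. This gives at least $(tL^4-t)/2\ge4t^2L^3$ pairs.

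For each pair $(I,I')$,
\[
\frac{W(I\cup I')}{W(I)}=W(I')\ge\prod_{i\in I'}|W_{j_0}(\{i\})|.
\]
Add the elements of $I'$ to $I$ one by one. By the display, some step, say the one adding $i$, multiplies $W$ by at least $|W_{j_0}(\{i\})|$. Let $E$ be the set just after that step, and mark $i$. Then (c) holds. Property (a) holds because $I\subseteq E\sm i$, and (d) holds because $E\subseteq I\cup I'$.

There are $2t$ possible sizes for $E$ and at most $t$ possible dominating variables. Hence at least $2L^3$ of these blocks share both a size $q$ and a dominating variable $j^*$. \qed

\subsection{Proof of Lemma \ref{lem:power}}

After a common rotation, one of the numbers equals $1$. Let
\[
\Phi(\zeta)=\operatorname{Re}\sum_{\ell=1}^L\Big(1-\frac{\ell}{L+1}\Big)\zeta^\ell.
\]
The function $\frac12+\Phi$ is harmonic. On the unit circle it is half the Fej\'er kernel, so it is nonnegative on the disk. Harnack's inequality gives $\frac12+\Phi(\zeta)\ge\frac12\cdot\frac{1-|\zeta|}{1+|\zeta|}$, and hence $\Phi(\zeta)\ge-|\zeta|$. Since $\Phi(1)=L/2$, we get $\sum_a\Phi(\zeta_a)\ge L/4$. The coefficients in $\Phi$ are positive and sum to $L/2$. So $\operatorname{Re}\sum_a\zeta_a^\ell\ge1/2$ for some $\ell\in[L]$. \qed

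\subsection{Proof of Lemma \ref{lem:point}}

Take the blocks of Lemma \ref{lem:blocks}. For $j\in K$, put $y_j(E)=W_j(E)/W_{j^*}(E)$. This is multiplicative over disjoint unions, and by (b) it lies in $[-1,1]$ on each block. Let $\bar y_j$ be its average over the blocks, so that $\bar y_{j^*}=1$. Define
\[
\zeta_{j,\nu}=\bar y_j\Big(\frac{r_j}{\pi_\nu-z_j}\Big)^q\qquad(j\in K,\ \nu\in\mathbb Z).
\]
All these numbers have modulus at most $1$, and $|\zeta_{j^*,0}|=1$. For every $q'\ge2$, \eqref{eq:poles} gives
\begin{equation}\label{eq:mass}
\sum_{j\in K}\sum_\nu\Big|\frac{r_j}{\pi_\nu-z_j}\Big|^{q'}
\le\sum_{j\in K}\Big(z_j^2+\frac{\pi^2}4\Big)\frac{\tanh z_j}{z_j}
\le t\Big(\beta+\frac{\pi^2}{4}\Big)\le\frac L4.
\end{equation}
By Lemma \ref{lem:power}, we can fix $\ell\in[L]$ with $|\sum_{j,\nu}\zeta_{j,\nu}^\ell|\ge1/2$.

Let $Q$ be the union of $\ell$ distinct uniformly random blocks. Then $2<|Q|=q\ell\le k$, and $\Gamma(Q)\subseteq K$ by (a). By \eqref{eq:deriv} and \eqref{eq:poles},
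\begin{equation}\label{eq:normalized}
\frac{-D_Qf(x)}{(q\ell-1)!\,W_{j^*}(Q)}
=\E_\theta\sum_{j\in K}y_j(Q)\sum_\nu\Big(\frac{r_j}{\pi_\nu-z_j-\xi_j}\Big)^{q\ell},
\qquad \xi_j=\sum_{l\in Q}J_{l,j}(\theta_l-x_l).
\end{equation}
We compare the mean of \eqref{eq:normalized} over $Q$ with the power sum, in two steps.

First, we replace each $\xi_j$ by $0$. By (d), $|\xi_j|\le2L/(32tL^3)=1/(4kL)$. Since $|\pi_\nu-z_j|\ge1$, the ratio of each term to its value at $\xi_j=0$ differs from $1$ by at most $(1-\frac1{4kL})^{-k}-1\le\frac1{2L}$. By \eqref{eq:mass}, the total change is at most $1/8$.

Second, we replace $\E_Q\,y_j(Q)$ by $\bar y_j^{\,\ell}$, which is the mean of the product over $\ell$ blocks drawn with replacement. Such draws collide with probability at most $\ell^2/(4L^3)$, so the two values differ by at most $1/(2L)$. By \eqref{eq:mass}, the total change is again at most $1/8$.

After both replacements we have $\sum_{j,\nu}\zeta_{j,\nu}^\ell$. So the mean of \eqref{eq:normalized} has modulus at least $1/4$, and some $Q$ satisfies
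\[
|D_Qf(x)|\ge\tfrac14(|Q|-1)!\,|W_{j^*}(Q)|.
\]
Let $E$ be one of its blocks, let $i$ be the marked element of $E$, and let $B=Q\sm i$. By (b), (c), and submultiplicativity,
\[
|W_{j^*}(Q)|=W(E)\,W(Q\sm E)\ge|W_{j_0}(\{i\})|\,W(B)\ge\frac{|J_{i,j_0}|}{t(2\beta)^{k}}\sum_{j\in K}|J_{B,j}|.
\]
By (a), $\Gamma(B)\subseteq K$, so the last sum equals the sum over all latent variables. Therefore
\[
|D_{B\cup i}f(x)|\ge\frac{w_{i,j_0}V(B)}{4t(2\beta)^k}\ge N^{-k}\,w_{i,j_0}V(B).
\]
\qed

\section{Proof of Theorem \ref{thm:alg}}
\label{app:alg}

Fix a round with accuracy $\delta=\eta^{2k}\le\delta_0$, so that $\eta^{-1}\ge2e^{2\beta}N^2\kappa^2$. We will use
\begin{equation}\label{eq:params}
12e^{2\beta k}\delta\le\lambda\eta^k,\qquad 2p\kappa\beta^2\le\eta^{-1/2},\qquad 9\beta(2\beta)^p\le\delta^{-2}\le(4/3)^R.
\end{equation}
The first bound follows from $2^k\ge12$, and the second from $2p\beta^2\le N$. The third follows from $\eta^{-1}\ge(2\beta)^8$ and $e^{2/9}<4/3$.

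\subsection{Approximating the local fields}

As in \cite{GKK}, we approximate the local fields by polynomials of degree $O(\beta\log(1/\delta))$. In addition, we control each coefficient and limit the number of light variables in each monomial. This is the only use of concentration.

\begin{lemma}\label{lem:approx}
For each $u$ there is a polynomial $G_u=\sum_{T\not\ni u}c_T\chi_T$ with coefficient norm at most $4^R$ and $\|G_u-F_u\|\le\delta^2/2$. Moreover, each nonempty $T$ with $c_T\ne0$ can be written as $S\cup U$, where $|S|\le R$, $|U|<p$, the set $S$ is $\eta$-heavy for some $j$, and
\[
|c_T|\le8^R\,|S|!\,w_{S,j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:deriv}, with $\theta$ uniform on $[-1,1]$,
\begin{equation}\label{eq:field}
F_u(x)=h_u+\sum_jJ_{u,j}\,\E_\theta\tanh\Big(g_j+\theta J_{u,j}+\sum_{i\ne u}J_{i,j}x_i\Big).
\end{equation}
Fix $j$ and $\theta$. Write the argument of $\tanh$ as $H+Z$, where
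\[
Z=\sum_{i\ne u:\ w_{i,j}<\eta}J_{i,j}(x_i-\E X_i).
\]
Then $H$ is an affine function of the variables $i\neq u$ with $w_{i,j}\ge\eta$. The coefficient norms of $H$ and $Z$ are at most $\beta$ and $2\beta$.

\emph{The light part.} The squares of the weights in $Z$ sum to at most $\beta^2\eta$. By concentration and the usual sub-Gaussian moment bound,
\[
\E Z^{2p}\le2\,p!\,(2\kappa\beta^2\eta)^p\le(2p\kappa\beta^2\eta)^p\le\eta^{p/2}.
\]
So $\|Z^l\|\le\eta^{l/4}\le2^{-l}$ for $l\le p$. Let $\psi_l=\tanh^{(l)}/l!$. By \eqref{eq:poles}, $|\psi_p|\le1$ on $\mathbb R$, and Taylor's theorem gives
\[
\Big\|\tanh(H+Z)-\sum_{l<p}\psi_l(H)Z^l\Big\|\le\|Z^p\|\le\eta^{5k}=\delta^2\eta^k.
\]

\emph{The heavy part.} On the strip $|\operatorname{Im}z|\le1/2$ we have $|\tanh z|\le1$ and $|\pi_\nu-z|\ge\max(1,\frac23|\pi_\nu|)$. By \eqref{eq:poles}, every $\psi_l$ is bounded by $3$ there. We apply Bernstein's theorem \cite[Theorems 8.1 and 8.2]{Tref}. It states that if a function is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$, then its Chebyshev coefficients are at most $2C$ in absolute value, and its degree $R$ truncation has error at most $2C\varrho^{-R}/(\varrho-1)$ on $[-1,1]$.

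Take the function $y\mapsto\psi_l(\beta y)$ and $\varrho=1+1/(2\beta)$. We obtain a polynomial $\Pi_l$ of degree at most $R$ with error at most $12\beta e^{-R/(3\beta)}\le12\beta\delta^3$. The Chebyshev polynomial of degree $a$ has coefficient norm at most $3^a$, so $\Pi_l$ has coefficient norm at most $9\cdot3^R$. Define
\[
G_{j,\theta}=\sum_{l<p}\Pi_l(H/\beta)\,Z^l.
\]
Then $\|G_{j,\theta}-\tanh(H+Z)\|\le\delta^2\eta^k+24\beta\delta^3\le\delta^2/(2\beta)$.

\emph{The coefficients.} Expand $(H/\beta)^a$ for $a\le R$. A term that reduces to $\chi_S$ uses every element of $S$ at least once. Choose one position for each element, and sum absolute values freely over the other positions. This bounds the coefficient of $\chi_S$ by $\binom a{|S|}|S|!\,w_{S,j}\le2^R|S|!\,w_{S,j}$. The coefficient norms of the $Z^l$, for $l<p$, sum to at most $(2\beta)^p$.

Since $H$ and $Z$ involve disjoint variables, each monomial of $G_{j,\theta}$ splits uniquely into a heavy part $S$ with $|S|\le R$ and a light part $U$ with $|U|<p$. Its coefficient is at most $9\cdot6^R(2\beta)^p|S|!\,w_{S,j}$ in absolute value. The coefficient norm of $G_{j,\theta}$ is at most $9\cdot3^R(2\beta)^p$.

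Finally, let $G_u=h_u+\sum_jJ_{u,j}\E_\theta G_{j,\theta}$. Since $|h_u|+\sum_j|J_{u,j}|\le\beta$, all claims follow from \eqref{eq:field} and \eqref{eq:params}. For the bound on $c_T$, choose the contributing $j$ for which $|S|!\,w_{S,j}$ is largest.
\end{proof}

\subsection{Regression}

We use logistic regression as in \cite{WSD,GKK}. We solve it by the Frank--Wolfe method with approximate gradients \cite{Jaggi,FGV}, so that only expectations need to be estimated.

\begin{lemma}\label{lem:regress}
Suppose that some polynomial $G^*$ in the monomials available at $u$ has coefficient norm at most $\Lambda$ and satisfies $\|G^*-F_u\|\le\delta^2$. Then regression finds $\hat F_u$ with $\|\hat F_u-F_u\|\le\delta$ in $\delta^{-O(\beta)}$ iterations. Each iteration estimates one expectation per monomial, to within $\tau=\delta^4/(6\Lambda)$.
\end{lemma}

\begin{proof}
For $G$ not depending on $x_u$, let $\mathcal L(G)=\E[\rho(G(X))-X_uG(X)]\ge0$. Then
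\begin{equation}\label{eq:bregman}
\mathcal L(G)-\mathcal L(F_u)=\E\big[\rho(G)-\rho(F_u)-\rho'(F_u)(G-F_u)\big].
\end{equation}
As $\rho''\le1$, we have $\mathcal L(G^*)-\mathcal L(F_u)\le\delta^4/2$.

Start from $G=0$. In each iteration, estimate the partial derivatives $\E[(\tanh G-X_u)\chi_T]$ to within $\tau$. Let $G'$ minimize the estimated linearization of $\mathcal L$ among the polynomials $\pm\Lambda\chi_T$. Replace $G$ by $(1-\sigma)G+\sigma G'$, where $\sigma=\delta^4/(6\Lambda^2)$. By convexity and $\rho''\le1$, the gap $\Delta=\mathcal L(G)-\mathcal L(G^*)$ becomes at most
\[
(1-\sigma)\Delta+2\sigma\Lambda\tau+2\sigma^2\Lambda^2=(1-\sigma)\Delta+\tfrac23\sigma\delta^4.
\]
Initially $\Delta\le\log2$. So $\Delta\le\delta^4$ after $\lceil\sigma^{-1}\log(3/\delta^4)\rceil=\delta^{-O(\beta)}$ iterations.

Since $|F_u|\le\beta$, clipping $G$ to $[-\beta,\beta]$ does not increase the integrand of \eqref{eq:bregman}. On this interval $\rho''\ge e^{-2\beta}$. Hence $\|\hat F_u-F_u\|^2\le3e^{2\beta}\delta^4\le\delta^2$.
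\end{proof}

\subsection{Analysis of the rounds}

Growing monomials from smaller ones is familiar from the learning of staircase functions \cite{Stair}, where a hierarchy of Fourier coefficients is assumed. Here Theorem \ref{thm:growth} takes the place of that assumption. We combine it with Maurey's sampling argument \cite{Pisier}.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Assume for now that all estimates meet their tolerances. We show that each round ends with prediction error $\delta$. For Step 1, this follows from Lemmas \ref{lem:approx} and \ref{lem:regress}.

A later round starts with prediction error $2\delta$. Since $D_Qf=D_{Q\sm u}F_u$, inequality \eqref{eq:flip} shows that the estimate in Step 3 is within $2e^{2\beta k}\delta+\delta\le3e^{2\beta k}\delta$ of $\Inf(Q)$. By \eqref{eq:params}, $\tilde I$ satisfies \eqref{eq:adequate}.

Fix $u$, and let $T=S\cup U$ and $j$ be as in Lemma \ref{lem:approx}. Theorem \ref{thm:growth} gives
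\[
\mu(T)\ge\frac{n^{-N-p}\lambda^{2R}}{(R+1)p}\,|S|!\,w_{S,j}.
\]
Since $8^R(R+1)p\le\lambda^{-R}$, it follows that $|c_T|\le\Xi\,\mu(T)$. This also holds for $T=\emptyset$, because $\mu(\emptyset)\ge1/((R+1)p)$.

Let $T_1,\dots,T_M$ be the sets drawn in Step 4, and put
\[
G_u^*=\frac1M\sum_{a=1}^M\frac{c_{T_a}}{\mu(T_a)}\chi_{T_a}.
\]
For each $x$, the value $G_u^*(x)$ is an average of independent terms bounded by $\Xi$, with mean $G_u(x)$. The coefficient norm of $G_u^*$ is at most the average of the terms $|c_{T_a}|/\mu(T_a)$, whose mean is at most $4^R$. Over all $u$ and $x$ there are $n(2^n+1)$ such averages. By Hoeffding's inequality, the probability that any of them deviates by more than $\delta^2/2$ is at most
\[
2n(2^n+1)\exp\big(-M\delta^4/(8\Xi^2)\big)\le\exp\big(2n-(n+\log(1/\omega))/\delta\big)\le\omega\delta,
\]
where we used $\Xi\ge\delta^{-9}$. Outside this event, Lemma \ref{lem:regress} applies to every $G_u^*$, and the round ends with prediction error $\delta$. These failure probabilities sum to less than $\omega/2$ over all rounds.

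It remains to count resources. Every round has $\delta\ge\bar\epsilon/2$. We run the regressions for all $u$ in parallel. The estimates then come in $\bar\epsilon^{\,-O(\beta)}$ adaptive batches. Each batch concerns at most $n^{O(R+p)}$ distinct functions bounded by $2\beta$, and has tolerance $\bar\epsilon^{\,O(\beta)}$. After rescaling, these are statistical queries. With fresh samples for each batch, Hoeffding's inequality shows that $\bar\epsilon^{\,-O(\beta)}\log(n/\omega)$ samples answer all of them with probability $1-\omega/2$.

In Step 1 there are $n^{O(R+p)}$ monomials, where
\[
R+p=O\big(\beta k(\beta+\log N+\log\kappa)\big)=O(\beta^4t^6+\beta^2t^2\log\kappa).
\]
Each later round takes time $\poly(\Xi)\log^2(2/\omega)$, and $\Xi=n^{O(\beta^4t^6)}\bar\epsilon^{\,-O(\beta k\log N)}$. This gives the stated running time and SQ cost.
\end{proof}

\section{Proofs of Lemma \ref{lem:kappa} and Corollary \ref{cor:tasks}}
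\label{app:cor}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
The first claim follows from Hoeffding's lemma, since $|v\cdot X|\le\sqrt d\,\|v\|_2$.

For the second claim we use Dobrushin's comparison argument. The Hessian of $v\mapsto\log\E e^{v\cdot X}$ is the covariance matrix of $X$ in the RBM with fields $h+v$. View this RBM as an Ising model on $n+m$ spins. Its symmetric interaction matrix $\tilde J$ has absolute row sums at most $\beta^*$. Fix a spin $a$, and run Glauber dynamics on the other spins for both values of $a$, coupling each update optimally. A stationary law of the coupled chain is a coupling of the two conditional laws. Its disagreement probabilities satisfy $q_a=1$ and $q_b\le\sum_c|\tilde J_{b,c}|q_c$ for $b\ne a$. Summing gives $\sum_bq_b\le1/(1-\beta^*)$. The covariance of spins $a$ and $b$ is at most $q_b$ in absolute value. So the Hessian has operator norm at most $1/(1-\beta^*)$ everywhere, and the claim follows by integration.

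For the third claim, condition on $Y$. The coordinates of $X$ become independent, so the fluctuation of $v\cdot X$ about $\E[v\cdot X\mid Y]$ contributes a factor of at most $e^{\|v\|_2^2/2}$. Let $b_i=\sum_{j'}|J_{i,j'}|$. Then $b_i\le\beta$ and $\sum_{i\in\partial j}b_i\le\bar s\beta$. So $\E[v\cdot X\mid Y]$ is within $\sum_i|v_i|b_i\le\beta\sqrt{\bar s}\,\|v\|_2$ of the constant $\sum_iv_i\tanh h_i$. Hoeffding's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tasks}]
(a) If $u$ and $v$ are not adjacent in the MRF, then $\Inf(\{u,v\})=0$. Otherwise, take a maximal set $T\ni u,v$ with a nonzero Fourier coefficient. Then $|T|\le d$, and $D_Tf$ is a constant of absolute value at least $\alpha$. By \eqref{eq:flip},
\[
\Inf(\{u,v\})\ge\alpha e^{-2\beta(d-2)}=e^{4\beta}\epsilon>4e^{2\beta}\epsilon.
\]
An estimate of $\E|D_v\hat F_u|$ to within $\epsilon$ is within $2e^{2\beta}\epsilon$ of $\Inf(\{u,v\})$. So it exceeds $2e^{2\beta}\epsilon$ exactly when $u$ and $v$ are adjacent.

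(b) Flipping $x_v$ changes the conditional law of $X_u$ by at most $|D_{\{u,v\}}f(x)|\le\sum_j|J_{u,j}J_{v,j}|$ in total variation. These bounds sum over $u$ to at most $(\beta^*)^2$. By path coupling \cite{BD}, Glauber dynamics for $X$ is within $\epsilon/2$ of stationarity after $\ell=\lceil n\log(2n/\epsilon)/(1-(\beta^*)^2)\rceil$ steps, from any start.

Apply Theorem \ref{thm:alg} with error $\epsilon\omega/(2\ell)$ and failure probability $\omega/2$, and store one fresh sample $x_0$. The sampler runs $\ell$ steps of Glauber dynamics from $x_0$, using the $\hat F_u$ as local fields. (Starting a learned chain from data is an idea used in \cite{KLV}.) Couple this chain with the true chain from $x_0$. Averaged over $x_0$, the true chain is stationary, so the two chains separate with probability at most $\frac\ell2\max_u\|\hat F_u-F_u\|\le\epsilon\omega/4$. By Markov's inequality, with probability at least $1-\omega/2$ over $x_0$, their output laws are within $\epsilon/2$.
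\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
For $r=1$ an external field suffices, so let $r\ge2$. No derivative of the analytic function $\rho$ vanishes identically. So we can fix $g_0\in(0,\beta^*/2)$ with $\rho^{(l)}(g_0)\ne0$ for $2\le l\le r$.

Let $b\in\mathbb R^{r-1}$ and $\delta\in\mathbb R$. For each $(c,i)\in[r-1]\times[r]$, create a latent variable with field $g_0$ and weight vector $\delta(c\mathbf 1+b_ce_i)$. Together they contribute
\[
f_0(x)=\sum_{c=1}^{r-1}\sum_{i=1}^r\rho\big(g_0+\delta c(x_1+\dots+x_r)+\delta b_cx_i\big).
\]
This function is symmetric, so its Fourier coefficient at $T$ depends only on $l=|T|$. That coefficient is the uniform average of $D_Tf_0$. By \eqref{eq:deriv}, it equals $\delta^l\Psi_l(b,\delta)$ for a smooth function $\Psi_l$ with
\[
\Psi_l(b,0)=\rho^{(l)}(g_0)\sum_{c=1}^{r-1}\big(r\,c^l+l\,c^{l-1}b_c\big).
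\]
The map $b\mapsto(\Psi_2,\dots,\Psi_r)(b,0)$ is affine. It is invertible, because the Vandermonde matrix $(c^{l-1})_{2\le l\le r,\ c\in[r-1]}$ is invertible. By the implicit function theorem, for all small $\delta$ there is a bounded solution $b(\delta)$ of
\[
(\Psi_2,\dots,\Psi_r)(b,\delta)=(0,\dots,0,1).
\]
For this choice, $f_0$ is the sum of a constant, a linear function with coefficients $O(\delta)$, and $\delta^rx_1\cdots x_r$. Cancel the linear function with the fields $h$, and take $\delta=a^{1/r}$. The width is at most $g_0+O(\delta)$, which is at most $\beta^*$ for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $a\le1/2$ as in Lemma \ref{lem:parity}, and let $\vartheta=\tanh a$ and $\epsilon=\vartheta/5$. The class $\mathcal G$ is monotone and contains $K_{r^2,r^2}$. So for every $r$-element set $T\subseteq[n]$, the law
\[
P_T(x)=2^{-n}\big(1+\vartheta\chi_T(x)\big)
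\]
comes from an RBM of width at most $\beta^*$ with graph in $\mathcal G$. Its local fields are $F_u=a\chi_{T\sm u}$ for $u\in T$ and $F_u=0$ otherwise.

A successful output determines $T$. For total variation, this holds because distinct laws $P_T$ are at distance $\vartheta/2>2\epsilon$. For prediction, note that $P_T(x)\ge2^{-n-1}$, so the prediction error under the uniform law is at most $\sqrt2\epsilon<a/3$. Hence the uniform $L^2$ norm of $\hat F_u$ exceeds $2a/3$ if $u\in T$ and is less than $a/3$ otherwise.

(a) We follow the standard argument of \cite{Blum}. Fix the random bits of the algorithm, and answer every query $\phi$ with its mean under the uniform law. This answer is invalid for $P_T$ only if the Fourier coefficient of $\phi$ at $T$ exceeds $\tau$ in absolute value. By Parseval's identity, each query excludes at most $\tau^{-2}$ sets $T$. For all sets that are never excluded, this run is a valid execution, and its output is successful for at most one of them. So for a uniformly random $T$, an algorithm of cost $C$ succeeds with probability at most $(C+1)/\binom nr$.

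(b) Consider a noisy parity on $r-1$ out of $n-1$ uniform bits, and treat the label as the $n$-th variable. Choose $a$ so small that $\vartheta$ is less than the correlation of the label with the parity. Adding independent label noise then produces samples from $P_T$, where $T$ consists of the label and the relevant bits. Run the learner with error $\epsilon$, and clip its predictors to $[-1,1]$, which does not increase their error. Evaluating each predictor at $O(a^{-4}\log n)$ uniform points estimates its norm well enough to recover $T$. The total time is $\tilde O(n^{c+1})$.
\end{proof}

\end{document}
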